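# Learning Pairwise Graphical Models of Treewidth k: The Approximation Threshold Is k/polylog k

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can an efficient algorithm improve on the Chow–Liu tree when it may use a model of treewidth $k$? We answer this up to logarithmic factors for pairwise interactions, where the task is to find a maximum-weight subgraph of treewidth $k$. A maximum spanning tree is a $k$-approximation. For fixed $k$ we obtain three results.

a) **Hardness of approximation.** It is NP-hard to approximate the problem within $\Omega(k/\log^4 k)$, even if the output may have arbitrarily large constant treewidth. For every $k\ge2$, it is NP-hard to approximate within $8/7-\varepsilon$.

b) **A sublinear ratio.** A randomized polynomial-time algorithm achieves ratio $O(k\log\log k/\log k)$. Some polylogarithmic loss in (a) is therefore necessary unless RP = NP.

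c) **Gaussian graphical models.** Both asymptotic bounds hold for the likelihood gain of treewidth-$k$ Gaussian models on well-conditioned data.

The hardness proof consists of a finite gadget and a lifting theorem. The gadget is a random rule for forgetting variables, and the lifting theorem converts its completeness and soundness into an NP-hard gap.

## 1 Introduction

We study the following question: how much of the benefit of a treewidth-$k$ graphical model can be obtained in polynomial time? Chow and Liu [4] showed that the best tree model is a maximum spanning tree. For larger $k$, Karger and Srebro [10] assigned weights to cliques and gave an algorithm with ratio $8^kk!(k+1)!$. Srebro [17] proved NP-hardness even when only pairs have weight. He pointed out the large gap between the two results and raised the possibility of a ratio independent of $k$.

Our subject is the pairwise case, which we call MAX-TW$_k$. It also arises when a Markov random field is replaced by a tractable subgraph for inference [8]. Up to constant factors, it is the maximum likelihood problem for well-conditioned Gaussian data. Lower bounds for weights on large cliques do not transfer to this case. Our results are as follows.

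- a) *NP-hardness of approximation.* In Section 2 we show that the ratio $k$ of a spanning tree cannot be improved by more than $O(\log^4k)$.
- b) *An algorithm that beats spanning trees.* In Section 3 we improve that ratio by $\Omega(\log k/\log\log k)$.
- c) *Maximum likelihood.* In Section 4 we transfer both bounds to Gaussian graphical models.

Thus, unless RP = NP, the best ratio achievable in randomized polynomial time is $k/\log^{\Theta(1)}k$.

**Gadgets and lifting:** Our modular presentation follows Nagda, Raghavan and Thakurta [15], who build on [11, 18]. They isolate a finite object inside a reduction, define completeness and soundness on that object alone, and lift these two numbers to a theorem about all input sizes. We identify such an object for structure learning. Their gadgets were found with AlphaEvolve. We need a gadget for every large $k$, so we construct and verify ours analytically.

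## 2 Gadget based NP-Hardness for Approximating MAX-TW$_k$

A graph is *chordal of width $k$* if its vertices can be ordered so that the earlier neighbors of each vertex $v$ form a clique of size at most $k$. We call this clique the *base* of $v$ and write it $\pi(v)$. A graph has treewidth at most $k$ exactly when it is a subgraph of such a graph. For fixed $k$, this supergraph can be found in polynomial time [2].

**Definition 2.1 (MAX-TW$_k$).** Given a graph with nonnegative edge weights $w$, find a subgraph of treewidth at most $k$ with maximum total weight. The optimum is denoted $\mathrm{OPT}_k$. Non-edges have weight zero, and $k$ is a constant.

Grouping together the $i$-th edge from each vertex to its base splits any solution into $k$ forests. A maximum spanning tree therefore has weight at least $\mathrm{OPT}_k/k$.

**Theorem 2.1.** *For all sufficiently large $k$ and every constant $K\ge k$, it is NP-hard to find a subgraph of treewidth at most $K$ and weight at least*
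$$\frac{64\log_2^4k}{k}\cdot\mathrm{OPT}_k .$$
*This holds for unweighted bipartite graphs.*

**Theorem 2.2.** *For every $k\ge2$ and $0<\varepsilon<1/7$, it is NP-hard to approximate MAX-TW$_k$ within $8/7-\varepsilon$.*

We prove both results in Appendix A.

**Comparison to prior results.** The closest earlier lower bound is Srebro's [17, Theorem 1], which gives NP-hardness for zero-one weights on pairs and excludes constant additive error. For unweighted graphs and $k=2$, the ratio $2$ has been improved to $12/7$ [3]. We know of no earlier $o(k)$ ratio for MAX-TW$_k$, and of no hardness factor for it that grows with $k$. Hardness of approximating treewidth itself does not apply, because feasibility can be tested in polynomial time when $k$ is fixed.

| LB [17] | LB (Theorem 2.1) | UB (Theorem 3.1) | UB (spanning tree) |
|---|---|---|---|
| no exact algorithm | $\Omega(k/\log^4k)$ | $O(k\log\log k/\log k)$ | $k$ |

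*Table 1: Hardness (LB) and algorithms (UB) for MAX-TW$_k$ as $k$ grows.*

### 2.1 A Framework for Soundness and Completeness

A path in a tree decomposition introduces variables and later forgets them. Our gadget describes this process along a random path.

**Definition 2.2 (Gadget).** A gadget $\Gamma$ of length $H$ and width $k$ has *levels* $1,\dots,H$. After level $j$ it tosses a fixed finite batch $\xi_j$ of fair coins, possibly empty. It specifies *live sets* $L_1,\dots,L_{H+1}$, where $L_j$ is a function of $\xi_{<j}=(\xi_1,\dots,\xi_{j-1})$ and
$$L_1=\emptyset,\qquad L_{j+1}\subseteq L_j\cup\{j\},\qquad |L_j|\le k .$$

The opponent of the gadget builds a small, shallow forest without knowing which levels will survive.

**Definition 2.3 (Soundness and completeness).** A *strategy* is a random finite rooted forest whose nodes have levels in $[H]$, strictly increasing away from the roots. It must satisfy three conditions.

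1. Its part at levels $\le j$ is a function of $\xi_{<j}$ and of private randomness independent of the coins.
2. Its expected number of nodes is at most $H$.
3. Its expected height is at most $9\lceil\sqrt H\rceil$. The height is the largest number of nodes on a root path.

The *score* of the forest is the maximum, over root paths, of the number of nodes on the path whose level is in $L_{H+1}$. The completeness is $c(\Gamma)=\mathbb E|L_{H+1}|$. The soundness $s(\Gamma)$ is the supremum of the expected score over all strategies.

**Theorem 2.3 (Lifting).** *Fix a gadget $\Gamma$ of width $k$, an integer $K\ge k$, and $\varepsilon>0$ with $c(\Gamma)>s(\Gamma)+1+\varepsilon$. Given an unweighted bipartite graph and an integer $M$, it is NP-hard to distinguish two cases.*

1. ***Completeness case:*** $\mathrm{OPT}_k\ge c(\Gamma)M$.
2. ***Soundness case:*** $\mathrm{OPT}_K\le(s(\Gamma)+1+\varepsilon)M$.

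**Finding the gadget.** The gadget that forgets nothing has $H=k$ and gives a gap of $\Omega(\sqrt k)$. To do better, we take $W^2$ levels and keep $W$ of them. A path has $O(W)$ nodes in expectation, so it should contain few survivors.

The timing of the deletions matters. If they all came at the end, the width would be $W^2$. If each came immediately, a strategy could simply link the survivors. We instead halve the live levels repeatedly along a binary hierarchy of intervals. This gives width $W\log_2W$ and soundness $O(\log^3W)$.

**Origins of the ideas.** The coverage problem that we reduce from uses the partition systems of Lund and Yannakakis [13] and Feige [7]. Composing it along a tree, where survival to depth $t$ has probability $O(1/t)$, follows the approach of Halperin and Krauthgamer [9] to group Steiner tree. The halving hierarchy is a randomized form of the merge-and-reduce scheme from streaming algorithms [14].

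## 3 An $o(k)$ Approximation for MAX-TW$_k$

We complement the hardness result with an algorithm.

**Theorem 3.1 (Upper bound).** *Let $k\ge16$, and let $t$ be the largest integer with $8t(2t)^t\le k$. A randomized polynomial-time algorithm outputs a chordal graph of width $k$ with expected weight at least $\frac{t}{256k}\mathrm{OPT}_k$. Here $t=\Theta(\log k/\log\log k)$.*

*Proof ideas.* Mark a $\Theta(t/k)$ fraction of the vertices of an optimal solution as hubs. The hubs can be arranged in a forest of height $(2t)^t$ that retains a constant fraction of the edges leading back to them. This step adapts a layering argument of Dvořák and Sereni [6].

We optimize over such forests with a variant of the path linear program of Karger and Srebro [10]. The variant requires each vertex to be a hub only rarely, even after conditioning on a path. With this constraint, rounding loses a constant factor that does not depend on the height. The proof is in Appendix B.

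## 4 Maximum Likelihood for Gaussian Graphical Models

Consider data with sample correlation matrix $\Sigma$. For a graph $G$, let $\mathrm{gain}(G)$ be the best average log-likelihood of a Gaussian that is Markov with respect to $G$, minus the same quantity for the empty graph. This is the Gaussian form of the objective in [10, 17]. The goal is to maximize it over graphs of treewidth at most $k$.

**Theorem 4.1.** *Fix $\kappa>1$, and restrict to data for which $\Sigma$ has condition number at most $\kappa$. For large fixed $k$, the maximum gain has a randomized polynomial-time $O(\kappa^3k\log\log k/\log k)$-approximation. It is NP-hard to approximate within $\Omega(k/\log^4k)$, even if the output may have any constant treewidth $K\ge k$.*

The proof in Appendix C also shows that the Chow–Liu tree has ratio at most $\kappa^3k$. On well-conditioned data, its worst-case ratio is therefore optimal up to a polylogarithmic factor.

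## 5 Discussion

**Wider models:** The gap in Theorem 2.3 does not depend on $K$. Allowing the learner treewidth $2^{2^k}$, for example, does not remove it.

**Concluding remarks:** We have not determined the exponent of the logarithm, which lies between $1-o(1)$ and $4$. Our constants are large, so Theorems 2.1 and 3.1 are asymptotic statements. Any gadget with a better ratio of completeness to soundness would improve the lower bound through Theorem 2.3. This makes Definition 2.3 a possible target for the automated search of [15].

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[2] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.

[3] G. Călinescu, C. Fernandes, H. Kaul, A. Zelikovsky. Maximum series-parallel subgraph. *Algorithmica*, 2012.

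[4] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[5] A. Dempster. Covariance selection. *Biometrics*, 1972.

[6] Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[8] A. Fix, J. Chen, E. Boros, R. Zabih. Approximate MRF inference using bounded treewidth subgraphs. *ECCV*, 2012.

[9] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[10] D. Karger, N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. *SODA*, 2001.

[11] D. Kunisky, X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. *FOCS*, 2024.

[12] S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

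[13] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[14] J. I. Munro, M. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.

[15] A. Nagda, P. Raghavan, A. Thakurta. Reinforced generation of combinatorial structures: hardness of approximation. arXiv:2509.18057, 2025.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[17] N. Srebro. Maximum likelihood bounded tree-width Markov networks. *UAI*, 2001. arXiv:1301.2311.

[18] L. Trevisan, G. Sorkin, M. Sudan, D. Williamson. Gadgets, approximation, and linear programming. *SIAM J. Comput.*, 2000.

## Appendix A. Proofs of Theorems 2.1, 2.2 and 2.3

### A.1 The source problem

We start from the standard hardness of Label Cover.

**Theorem A.1** ([1, 16]; see [7] for regularity). *For every $\eta>0$ there is an integer $R$ for which the following is NP-hard. The input is a simple biregular bipartite graph on $(U,V)$ with a map $p_{uv}:[R]\to[R]$ on each edge. A labeling $a$ satisfies the edge if $p_{uv}(a(u))=a(v)$. Decide whether some labeling satisfies all edges, or every labeling satisfies at most an $\eta$ fraction.*

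Let $\varphi(\alpha)=1-\max(0,1-\alpha/2)^2$. This function is concave and nondecreasing, and it equals $\alpha-\alpha^2/4$ on $[0,2]$.

**Lemma A.1 (Coverage).** *For every $\eta>0$ there is an $R$ such that the following problem is NP-hard for every fixed prime $q$. The input is a finite set $\Omega$ with uniform measure, and subsets $S_\sigma$ indexed by letters $\sigma=(u,a,z)\in U\times[R]\times\mathbb F_q$. With $B=q|U|$, each set has measure $1/B$, and sets with distinct indices intersect in measure at most $1/(qB)$. Distinguish the following cases.*

- *YES: for some $a:U\to[R]$, the sets $S_{u,a(u),z}$ partition $\Omega$.*
- *NO: every family $\mathcal F$ of these sets covers measure at most $\varphi(|\mathcal F|/B)+\eta$.*

*Proof.* An element of $\Omega$ is a tuple $(v,u_1,u_2,x,f)$. Here $v\in V$, the vertices $u_1,u_2$ are neighbors of $v$ (possibly equal), $x:[R]\to\{1,2\}$, and $f:\{1,2\}\times[R]\to\mathbb F_q$.

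Call $(u,a)$ *present at index $i$* if $u_i=u$ and $x(p_{uv}(a))=i$. A pair is present at no more than one index, and it is present with probability $1/|U|$. The element belongs to $S_{u,a,z}$ if $(u,a)$ is present at some index $i$ and $f(i,a)=z$. Distinct present pairs use distinct arguments of $f$. This gives both claims about measures.

If a labeling $a$ satisfies every edge, exactly one pair $(u,a(u))$ is present, namely the one at index $x(a(v))$. This gives the YES case.

For the NO case, fix $\mathcal F$. Put each label $a$ in a list $\Lambda(u)$ independently, with probability $|\{z:S_{u,a,z}\in\mathcal F\}|/q$. The measure covered by $\mathcal F$ equals the probability that some listed pair is present. The average list size $\beta$ has expectation $|\mathcal F|/B$.

Fix the lists and let $n_i=|\Lambda(u_i)|$. If the two lists have disjoint projections to $v$, then with probability at least $2^{-n_1-n_2}$ over $x$, no listed pair is present. Since $u_1,u_2$ are independent given $v$, and $2^{-n}\ge1-n/2$ for integers $n\ge0$,
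$$\mathbb E\,2^{-n_1-n_2}\ge(\mathbb E\,2^{-n_1})^2\ge1-\varphi(\beta).$$
Triples $(v,u_1,u_2)$ with intersecting projections contribute at most $\mathbb E[\mathbf 1\{\text{intersect}\}/(n_1n_2)]$ to the left side. This quantity is at most $\eta$. Indeed, label each $u$ randomly from its list, and label each $v$ by projecting a fresh random listed label of a random neighbor, using arbitrary labels when a list is empty. In expectation this satisfies at least that fraction of the edges.

So some listed pair is present with probability at most $\varphi(\beta)+\eta$. Jensen's inequality over the lists completes the proof. ∎

Say that $\omega\in\Omega^H$ *matches* a word $\sigma_1\cdots\sigma_j$ if $\omega_i\in S_{\sigma_i}$ for all $i\le j$. A *chain* is a set of words totally ordered by the prefix relation.

**Lemma A.2 (Height).** *Consider a NO instance with $\eta\le(H+8)^{-2}$. Let $X$ be a set of words of lengths in $[H]$, with at most $B^j$ words of length $j$. For uniform $\omega$, the longest chain of matched words of $X$ has expected size at most $9\lceil\sqrt H\rceil$.*

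*Proof.* For $x\in X$, let $h_x$ be the largest size of a chain in $X$ that starts at $x$ and is matched in all coordinates after $|x|$. Put
$$p_t(x)=\Pr[h_x\ge t],\qquad Z_t=\sum_{x\in X}B^{-|x|}p_t(x).$$
Thus $Z_t$ is the expected number of matched words $x\in X$ with $h_x\ge t$, and $Z_1\le H$.

The *children* of $x$ are its minimal proper extensions in $X$. Let $\mu=\sum_yB^{|x|-|y|}p_t(y)$, summed over the children $y$ of $x$, and let $p=p_{t+1}(x)$. We have $h_x\ge t+1$ exactly when some child $y$ is matched after coordinate $|x|$ and has $h_y\ge t$. Hence $p\le\mu$.

Condition on all coordinates except $|x|+1$. The event then says that $\omega_{|x|+1}$ is covered by a certain family of sets, and this family has expected size at most $B\mu$. By Jensen's inequality, $p\le\varphi(\mu)+\eta$. It follows that
$$\mu\ge p+p^2/4-\eta .$$
For $\mu\le2$ this uses $p\le\mu$, and for $\mu>2$ it is immediate.

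Multiply by $B^{-|x|}$ and sum over $x$. Each word is a child of at most one word, so Cauchy–Schwarz gives, for $r_t=Z_t/H$,
$$r_{t+1}+r_{t+1}^2/4\le r_t+\eta .$$
By induction, $r_t\le8/(t+7)$ for $t\le H+1$. The inductive step holds because $r+r^2/4$ is increasing and
$$\frac8{t+7}+\eta\le\frac8{t+8}+\frac{10}{(t+8)^2}\le\frac8{t+8}+\frac14\Big(\frac8{t+8}\Big)^2 .$$
In a matched chain, all but the last $t$ words have $h_x\ge t+1$. The longest chain therefore has expected size at most $t+Z_{t+1}\le t+8H/t$. Take $t=\lceil\sqrt H\rceil$. ∎

### A.2 Proof of Theorem 2.3

Take $\eta\le(H+8)^{-2}$, obtain $R$ from Lemma A.1, and put $D=R^H$. Let $q>D$ be a prime that is sufficiently large in terms of $K,H,R,\varepsilon$. Fix a map $g$ from label vectors to $\mathbb F_q$ that is injective on $[R]^j$ for each $j\le H$. From a coverage instance we construct three kinds of objects.

- **Nodes.** A node at level $j$ is a tuple $x=(\xi_{<j};\sigma_1,\dots,\sigma_j)$ of coin outcomes and letters $\sigma_i=(u_i,a_i,z_i)$. Its label vector is $\bar a=(a_1,\dots,a_j)$. Truncation defines its prefixes at levels $1,\dots,j$.
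- **Tokens.** The token of $x$ is
$$\mathrm{tok}(x)=\big(\xi_{<j};\,(u_1,z_1+g(\bar a)z_j),(u_2,z_2),\dots,(u_j,z_j)\big),$$
except that $z_1$ is not shifted when $j=1$. Let $T_j$ be the set of tokens at level $j$, and let $T=\bigcup_jT_j$. Each token of $T_j$ has exactly one node for each label vector in $[R]^j$, so it has at most $D$ nodes. Give $\tau\in T_j$ the *mass* $m(\tau)=1/|T_j|$. The total mass is $H$.
- **Probes.** A probe is a pair $(\xi,\omega)$, where $\xi$ is an outcome of all the coins and $\omega\in\Omega^H$. It *matches* a node if their coins agree and $\omega$ matches the node's word. A uniform probe matches $x$ with probability $m(\mathrm{tok}(x))$. Replicate all probes equally, so that their number $M$ is at least $2K|T|/\varepsilon$.

The output is a bipartite graph on the tokens and probes. A probe is joined to $\mathrm{tok}(x)$ whenever it matches $x$ and the level of $x$ is in $L_{H+1}(\xi)$. The graph has polynomial size because $H,R,q$ are constants.

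**Lemma A.3 (Completeness).** *In the YES case, $\mathrm{OPT}_k\ge c(\Gamma)M$.*

For a set $X$ of nodes, the nodes of $X$ matched by a probe form a forest under the prefix order. Let $F_X$ be the score of this forest.

**Lemma A.4 (Soundness).** *There is a set $X$ of nodes of level at least $2$, with at most one node per token, such that $\mathrm{OPT}_K\le(1+\varepsilon+\mathbb EF_X)M$. The expectation is over a uniform probe.*

We first deduce the theorem from these lemmas. In the NO case, the forest of matched nodes of $X$ is a strategy with private randomness $\omega$. Condition 1 of Definition 2.3 holds because a level-$j$ node involves only $\xi_{<j}$. Condition 2 holds because the total mass is $H$. For condition 3, fix $\xi$. There are $B^j$ tokens at level $j$ consistent with $\xi$, so Lemma A.2 applies to the words of the nodes of $X$ consistent with $\xi$. Hence $\mathbb EF_X\le s(\Gamma)$, and Theorem 2.3 follows. ∎

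*Proof of Lemma A.3.* Call a node *planted* if $a_i=a(u_i)$ for all $i$. A token determines $u_1,\dots,u_j$, so it has exactly one planted node. Prefixes of planted nodes are planted. Each probe matches exactly one planted node at level $H$.

Order the tokens by level and put the probes last. For a level-$j$ token, take the prefixes of its planted node at the levels in $L_j$, and let their tokens be its base. Define the base of a probe in the same way, using its matched planted node at level $H$ and the levels in $L_{H+1}$.

If $i<i'$ both lie in $L_j$, then $i\in L_{i'}$. Each base is therefore a clique of size at most $k$. The resulting chordal graph contains $|L_{H+1}(\xi)|$ edges of the instance at the probe $(\xi,\omega)$. ∎

*Proof of Lemma A.4.* Let $G$ be a chordal graph of width $K$ that contains an optimal solution. Below, adjacency and bases refer to $G$.

Call a node $y$ *anchored* if $\mathrm{tok}(y)$ is adjacent to the token of a proper prefix of $y$. Call a token *ambiguous* if it has two distinct anchored nodes. Let $X$ be the set of anchored nodes of unambiguous tokens.

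**Claim A.1.** *The ambiguous tokens have total mass at most $(KH+(K+1)H^2D^4)/q$.*

*Proof.* Let $\tau\in T_j$ have anchored nodes $y\ne y'$. Let $x,x'$ be proper prefixes that witness this, with tokens $\theta,\theta'$.

Suppose first that $\tau$ lies in the base of $\theta$ or $\theta'$. Any token $\theta$ has at most $K$ tokens of larger level in its base, each of mass at most $m(\theta)/q$. This case accounts for mass at most $KH/q$.

Otherwise $\theta,\theta'\in\pi(\tau)$, so they are equal or adjacent. By symmetry, assume $\theta'\in\pi(\theta)\cup\{\theta\}$. Given $\theta$, there are at most $(K+1)HD^4$ choices for $\theta'$, $j$, $x$, $x'$ and the label vectors $\bar a\ne\bar a'$ of $y,y'$.

Fix these choices. Since $j\ge2$ and $\mathrm{tok}(y)=\mathrm{tok}(y')$, the two nodes have the same $z_j$, and
$$z_1+g(\bar a)z_j=z_1'+g(\bar a')z_j .$$
The values $z_1,z_1'$ are fixed by $x,x'$, and $g(\bar a)\ne g(\bar a')$. So $z_j$ is determined. If $\theta\in T_i$, at most $|T_j|/(q|T_i|)$ extensions $y$ of $x$ have these labels and this $z_j$. Their tokens have total mass at most $m(\theta)/q$. Summing over the choices and over $\theta$ proves the claim. ∎

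**Claim A.2.** *A uniform probe matches two incomparable nodes with adjacent tokens with probability at most $KHD^2/q$.*

*Proof.* Fix a token $\theta$, a token $\theta'\in\pi(\theta)$, and incomparable nodes $x,x'$ of them. If both can be matched, their coins agree, so they have different letters in some common coordinate. By the intersection bound of Lemma A.1, both are matched with probability at most $m(\theta)/q$. For each $\theta$ there are at most $KD^2$ choices of $\theta',x,x'$. ∎

Call a probe *irregular* if it matches a node of an ambiguous token, or if the event of Claim A.2 occurs. The first event has probability at most $D$ times the bound of Claim A.1. For large $q$, at most an $\varepsilon/(2K)$ fraction of the probes are irregular.

Charge each instance edge in $G$ to its later endpoint. The tokens receive at most $K|T|\le\varepsilon M/2$ edges, and the irregular probes receive at most $\varepsilon M/2$.

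Consider any other probe. The edges charged to it lead to a clique of tokens. Choose a matched node for each of these tokens. Their levels lie in $L_{H+1}$, and they form a chain because the probe is not irregular. All but the shortest are anchored, and their tokens are unambiguous, so they belong to $X$. The probe thus receives at most $1+F_X$ edges. Summing over the probes proves the lemma. ∎

### A.3 Description of our gadgets

**The halving gadget.** Let $\ell\ge2$, $W=2^\ell$ and $H=W^2$. For $0\le i\le\ell$, divide $[H]$ into consecutive *blocks of scale $i$*, each with $W2^i$ levels. Every block has $W$ *finalists*, defined as follows.

- The finalists of a scale-$0$ block are all of its levels.
- When a block of scale $i<\ell$ ends, its finalists are paired in increasing order. An independent fair coin keeps one member of each pair and discards the other. Blocks that end together are processed in increasing order of scale.
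- The finalists of a block of positive scale are the levels kept by its two halves.

The set $L_{j+1}$ consists of the levels up to $j$ that have not yet been discarded.

**Lemma A.5.** *The halving gadget has width at most $\ell W$, completeness $W$, and soundness at most $20\ell^3$.*

*Proof.* A proper initial segment of $[H]$ consists of at most one maximal completed block of each scale below $\ell$, followed by fewer than $W$ levels. Each of these blocks has $W/2$ live levels, so the live set has size at most $\ell W/2+W\le\ell W$. The final live set consists of the $W$ finalists of $[H]$. This proves the first two claims.

Fix a strategy and put $\delta=1/\ell$. Consider a block $I$ of scale below $\ell$. Condition on the private randomness and on all coins processed before those of $I$. This determines the finalists of $I$ and the forest up to the last level of $I$.

Let $y$ be a node with level in $I$. Let $a$ be the number of finalists of $I$ among the levels on its root path, and let $a'$ be the number of them that are kept. Then $a'$ is a sum of independent $\{0,1\}$ variables with mean $a/2$, so
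$$\mathbb E\,e^{\delta a'}\le e^{(e^\delta-1)a/2}\le e^{\delta(1+\delta)a/2}.$$
By Markov's inequality, the bound
$$a'\le(1+\delta)a/2+3\ell^2\tag{1}$$
fails with conditional probability at most $e^{-3\ell}\le W^{-4}$. The expected number of pairs $(y,I)$ is at most $\ell H$. Thus (1) holds for all pairs, except with probability at most $\ell/W^2\le1/W$. The score never exceeds $W$, so the exceptional event contributes at most $1$ to its expectation.

Assume that (1) holds for all pairs, and take any root path. Let $a_i$ be the number of its levels that are finalists of their scale-$i$ block. Apply (1) to the last node of the path in each scale-$i$ block that it meets. There are $2^{\ell-i}$ blocks of that scale, so
$$a_{i+1}\le(1+\delta)a_i/2+3\ell^2\,2^{\ell-i}.$$
For $b_i=2^{i-\ell}a_i$, this reads $b_{i+1}\le(1+\delta)b_i+6\ell^2$. Therefore
$$a_\ell=b_\ell\le e\,(a_0/W+6\ell^3).$$
Here $a_\ell$ counts the levels of the path in $L_{H+1}$, and $a_0$ is at most the height of the forest. The expected height is at most $9W$. So the expected score is at most $e(9+6\ell^3)+1\le20\ell^3$. ∎

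*Proof of Theorem 2.1.* Take the largest $\ell$ with $\ell2^\ell\le k$. Then $W>k/(3\ell)$. Theorem 2.3 with $\varepsilon=1$ gives a gap of at least $W/(21\ell^3)>k/(64\log_2^4k)$. An algorithm with the stated guarantee would distinguish the two cases. ∎

*Proof of Theorem 2.2.* Use the gadget with $H=2$, no coins, $L_2=\{1\}$ and $L_3=\{1,2\}$, and take $K=k$. In the YES case, Lemma A.3 gives $\mathrm{OPT}_k\ge\mathrm{OPT}_2\ge2M$.

In the NO case, the set $X$ of Lemma A.4 consists of at most $B^2$ words of length two, and $F_X$ indicates whether one of them is matched. Given $\omega_2$, this is the event that $\omega_1$ is covered by a certain family, whose expected size is at most $B$. Hence $\mathbb EF_X\le\varphi(1)+\eta=3/4+\eta$, and $\mathrm{OPT}_k\le(7/4+\eta+\varepsilon)M$. The parameters $\eta$ and $\varepsilon$ of the reduction can be arbitrarily small. ∎

## Appendix B. Proof of Theorem 3.1

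**Lemma B.1 (Shallow forests).** *Let $J$ be a chordal graph of width $t$ with its ordering, and let $a$ be a positive integer. From $t$ independent uniform offsets in $\mathbb Z_a$, one can construct a rooted forest on the vertices of $J$ with the following properties.*

1. *Its height is at most $a^t$.*
2. *Each $u\in\pi(v)$ is an ancestor of $v$ with probability at least $1-t/a$.*
3. *The parent of $v$, if there is one, is an earlier vertex in the same component of $J$. The choice of parent depends only on the offsets and on the subgraph induced by the vertices up to $v$.*

*Proof.* We use induction on $t$. For $t=0$, make every vertex a root.

For $t>0$, define the *layer* $\lambda(v)$ to be $0$ if $\pi(v)$ is empty, and $1+\min_{u\in\pi(v)}\lambda(u)$ otherwise. Bases are cliques, so induction along the ordering shows that $\pi(v)$ lies in layers $\lambda(v)-1$ and $\lambda(v)$. A nonempty base meets the previous layer. Each layer therefore induces a chordal graph of width $t-1$.

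Define the *leader* $r(v)$ to be $v$ if $\pi(v)$ misses the layer of $v$. Otherwise let $r(v)=r(v')$ for any $v'\in\pi(v)$ in that layer. Such vertices $v'$ are pairwise adjacent. By induction, the leader is well defined and is constant on each component of a layer.

We claim that if $u\in\pi(v)$ is in the previous layer, then $u\in\pi(r(v))$. This is clear if $r(v)=v$. Otherwise $u$ is adjacent to $v'$ and has a smaller layer. Hence $u\in\pi(v')$, and the claim follows by induction.

Build a forest in each layer using the first $t-1$ offsets, and let $o$ be the last offset. In each layer $\lambda\ge1$ with $\lambda\not\equiv o\pmod a$, attach every root $v$ below the last vertex of $\pi(r(v))$. A root path meets at most $a$ layers, which proves property 1. Property 3 follows from the construction.

If $u$ and $v$ are in the same layer, property 2 holds by induction. Otherwise let $z$ be the last vertex of $\pi(r(v))$. With probability $1-1/a$, the tree of $v$ is attached below $z$. By the claim, either $u=z$ or $u\in\pi(z)$. In the latter case, $u$ fails to be an ancestor of $z$ with probability at most $(t-1)/a$. A union bound finishes the proof. ∎

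**The linear program.** Put $d=(2t)^t$ and $\rho=t/(2k)$, so that $d\le k$ and $d\rho\le1/16$. A *path* is a sequence of at most $d$ distinct vertices. Write $r\succeq p$ if $p$ is a prefix of $r$.

We use a variable $x_p\ge0$ for each path, with $x_\emptyset=1$. We also use a variable $y_{p,v}\ge0$ for each nonempty path $p$ and each $v\notin p$. We maximize $\sum_{p,v}y_{p,v}\sum_{u\in p}w_{uv}$ subject to the following constraints, for every path $p$ (including $\emptyset$) and every $v\notin p$:
$$\sum_{r\succeq p,\ r\text{ ends in }v}x_r\le\rho\,x_p,\qquad\sum_{r\succeq p,\ v\notin r}y_{r,v}\le x_p .\tag{2}$$
The program has polynomial size for fixed $k$. Let $\mathrm{LP}$ be its value.

**Lemma B.2 (Objective value).** $\mathrm{LP}\ge\rho\,\mathrm{OPT}_k/8$.

*Proof.* Take an optimal chordal graph of width $k$, and mark each vertex independently with probability $\rho$. A *hub* is a marked vertex with at most $t$ marked vertices in its base. The hubs induce a chordal graph of width $t$. Apply Lemma B.1 to it with $a=2t$. Then hang each unmarked vertex below the last hub in its base, if there is one.

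For nonempty $p$, let $x_p$ be the probability that $p$ is the root path of a hub. Let $y_{p,v}$ be the probability that, in addition, the unmarked vertex $v$ hangs below that hub.

The second constraint in (2) holds because $v$ hangs in at most one place. For the first, a hub that descends from $p$ comes after every vertex of $p$. For such a vertex $v$, property 3 shows that its mark is independent of the event that $p$ is a root path. This gives the factor $\rho$.

Now let $u\in\pi(v)$. The base of $u$ has at most $t/2$ marked vertices in expectation, so $u$ is a hub with probability at least $\rho/2$. Independently, $v$ is unmarked with probability at least $1/2$. Given such marks, $v$ hangs below a hub $z$ with $u=z$ or $u\in\pi(z)$. By property 2, $u$ is an ancestor of $v$ with probability at least $1/2$. Summing over the edges proves the lemma. ∎

**Rounding.** Solve the program and perform $d$ independent rounds. In each round, do the following.

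1. Each nonempty path $p$ with $x_p>0$ tosses a coin with success probability $x_p/x_{p^-}$, where $p^-$ is $p$ without its last vertex.
2. A path is *alive* if the coins of all its nonempty prefixes succeed. A nonempty alive path makes a *hub request* for its last vertex.
3. A nonempty alive path $p$ also makes a *leaf request* for each $v\notin p$, independently with probability $y_{p,v}/x_p$.

After all rounds, *retain* each vertex that has exactly one hub request, and join it to the other retained vertices on the requesting path. Each vertex with no hub request picks one of its leaf requests uniformly at random, if it has any. Join it to the retained vertices on that path.

If a retained vertex lies on an alive path, its unique request comes from a prefix of that path in the same round. The retained vertices on an alive path therefore form a clique. Order the retained vertices by the length of their paths, and put the other vertices last. This shows that the output is chordal of width $d\le k$.

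**Lemma B.3 (Rounding).** *The expected weight of the output is at least $\mathrm{LP}/16$.*

*Proof.* Condition on the leaf request $(p,v)$ being made in a given round, an event of probability $y_{p,v}$. Fix $u\in p$.

Consider another leaf request $(r,v)$ in that round, and let $p'$ be the longest common prefix of $r$ and $p$. This request has conditional probability $y_{r,v}/x_{p'}$. By (2), these probabilities sum to at most $1$ for each of the at most $d+1$ choices of $p'$. Each other round contributes at most $1$. So $v$ has at most $2d$ other leaf requests in expectation.

The same calculation applies to hub requests, using the first constraint in (2). Apart from the request that the prefix of $p$ makes for $u$ in the given round, each of $u$ and $v$ has at most $2d\rho$ hub requests in expectation.

By Markov's inequality, with probability at least $1-4d\rho-1/4\ge1/2$, the vertex $u$ is retained, and $v$ has no hub request and at most $8d$ leaf requests. In that case $v$ picks the given request with probability at least $1/(8d)$ and gains the edge $uv$. Each vertex picks at most one request, so no edge is counted twice. Summing over the $d$ rounds and over $p,v,u$ gives $\mathrm{LP}/16$. ∎

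Lemmas B.2 and B.3 give expected weight at least $\rho\,\mathrm{OPT}_k/128$. This proves Theorem 3.1. ∎

## Appendix C. Proof of Theorem 4.1

For a chordal graph $G$, the maximum likelihood Gaussian is obtained by regressing each variable on its base (see [5] and [12, Chapter 5]). Writing $\gamma_v=(\Sigma_{uv})_{u\in\pi(v)}$, this gives
$$\mathrm{gain}(G)=-\frac12\sum_v\ln(1-Q_v),\qquad Q_v=\gamma_v^\top\big(\Sigma_{\pi(v),\pi(v)}\big)^{-1}\gamma_v .$$

Since $\Sigma$ has unit diagonal, its eigenvalues lie in $[1/\kappa,\kappa]$, as do those of its principal submatrices. Hence $\|\gamma_v\|^2/\kappa\le Q_v\le\kappa\|\gamma_v\|^2$, and the residual variance satisfies $1-Q_v\ge1/\kappa$. We also have $Q\le-\ln(1-Q)\le Q/(1-Q)$. With edge weights $w_{uv}=\Sigma_{uv}^2$, these bounds give
$$\frac{w(G)}{2\kappa}\le\mathrm{gain}(G)\le\frac{\kappa^2\,w(G)}2 .\tag{3}$$

Passing to a chordal supergraph decreases neither objective. An $\alpha$-approximation for either objective therefore yields a $\kappa^3\alpha$-approximation for the other. Theorem 3.1 now gives the algorithm. The Chow–Liu tree is a maximum spanning tree for $w$, so its ratio is at most $\kappa^3k$.

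For hardness, take a graph from Theorem 2.1, with $N$ vertices and adjacency matrix $A$. Let $C$ be a large constant integer. Form a data set with the points $\pm(e_u+e_v)$ for each edge $uv$, and with $CN-\deg(u)$ copies of the points $\pm e_u$ for each vertex $u$. Its mean is zero, and its correlation matrix is
$$\Sigma=I+\frac{A}{CN}.$$
The condition number is at most $(C+1)/(C-1)$, which is at most $\min(\kappa,2)$ for large $C$. The weights $w_{uv}$ are equal on all edges and zero on non-edges. By (3), an $\alpha$-approximation to the gain that uses treewidth $K$ gives an $8\alpha$-approximation to MAX-TW$_k$ that uses treewidth $K$. Theorem 2.1 completes the proof. ∎
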